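# The Limits of Nonstationary Generalized Spectral Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how far the nonstationary *generalized spectral kernels* of Kom Samo and Roberts are from being universal. We allow arbitrarily many components, and $m$ frequencies per component in place of the original two. Firstly, we show that the family is not dense for any positive envelope: a single smooth kernel bounded by $1$ stays at uniform distance at least $1/3$ from it, for every $m$. We construct an envelope showing that the constant $1/3$ is exact. Secondly, we find the cost in likelihood for squared exponential and Matérn envelopes. On $n$ equispaced inputs with a randomly rotated covariance, the true kernel improves on white noise by order $n$ in expected log-likelihood. The best generalized spectral kernel improves on it by $\Theta(\sqrt{n\log n})$, and by $\Theta(\sqrt{mn\log n})$ when $2\le m\le n^{0.99}$. Adding components therefore cannot make up for a shortage of frequencies within each component.

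## 1 Introduction

A family of kernels that approximates every bounded continuous kernel relieves its user of kernel design, since with enough components it matches any competitor under any continuous loss. Kom Samo and Roberts (2015) proposed the following family for this purpose. On the line, with angular frequencies, it reads

$$
g(x,y)=\sum_{k=1}^K k^*(\gamma_kx,\gamma_ky)\,\mathrm{Re}\big[f_k(x)\overline{f_k(y)}\big],\qquad f_k(x)=\sigma_k\big(e^{i\omega_k^1x}+e^{i\omega_k^2x}\big). \tag{1}
$$

Here $\gamma_k>0$, and the *envelope* $k^*$ is a continuous kernel with $k^*>0$ and $k^*(0,0)=1$. Throughout, "kernel" means a real symmetric positive semi-definite function.

Their density theorem (Th. 7) combines the components with coefficients of both signs. Their definition of the family (Def. 8) keeps only positive coefficients, so as to obtain valid kernels. Universality, and performance equal to that of any hand-crafted kernel, are then claimed for this smaller family. We ask how much of these claims survives, with the best envelope and with richer $f_k$.

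**Related work**

In the stationary case, positive coefficients lose nothing (Shen et al., 2019). In the nonstationary case, the same authors introduced *harmonizable mixture kernels* and proved them dense among harmonizable kernels. Their theorem places no bound on the number of frequencies in a component. Ton et al. (2018) built nonstationary Fourier features on Eq. (1). Remes et al. (2017) let the frequencies depend on the input, a model that we do not treat.

The closest work is that of Jawaid et al. (2026). They point out that the approximants in the density theorem need not be positive semi-definite, and they prove that the Monte Carlo version of Eq. (1) is biased. This rules out one way of choosing the parameters. It leaves open what optimized parameters, or another envelope, can achieve.

With a constant envelope and frequencies restricted to a Fourier basis, sums of $m$-frequency components are matrices of *factor width* $m$ (Boman et al., 2005). Blekherman et al. (2020) bound the Frobenius distance from the dual of that cone to the positive semi-definite cone. Such bounds do not cover arbitrary envelopes, and they do not control the likelihood. We know of no published lower bound that does either.

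Our contribution is (i) the exact approximation error that no envelope can overcome, and (ii) the exact order of the likelihood attainable with the envelopes used in practice. Section 2.1 gives the intuition and background, section 2.2 treats arbitrary envelopes, and section 2.3 treats the likelihood. Section 3 works out examples and section 4 concludes. Full proofs are in the appendix.

## 2 Limits of Generalized Spectral Kernels

### 2.1 Intuition and Background

A positive envelope changes the magnitude of a covariance but not its sign. Signs must come from the $f_k$, which produce few sign patterns on a grid. A sum of components can create new patterns, but each component adds variance that no other can cancel. This trade-off gives the constant $1/3$.

The likelihood needs a different argument, because it barely penalizes excess variance in a few directions. We first replace an arbitrary mixture by a short one, and then count what short mixtures can do. We use two classical results.

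**Theorem 1** (Warren, 1968; Pollack and Roy, 1993). *A list of $M$ real polynomials of degree at most $\Delta\ge1$ in $q$ variables takes at most $(22\Delta M)^q$ sign patterns in $\{-1,0,1\}^M$.*

**Theorem 2** (Gromov and Milman, 1983; see Meckes, 2019, Ch. 5). *There is an absolute $c_0>0$ such that, if $U$ is uniform on $SO(n)$, $n\ge3$, and $\psi$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb P(\psi(U)\ge\mathbb E\psi(U)+t)\le e^{-c_0nt^2/L^2}$ for $t>0$.*

**Definition 3.** Let $\mathcal E_m$ be the set of functions $\sum_{l=1}^mc_le^{i\omega_lx}$ with $c_l\in\mathbb C$ and $\omega_l\in\mathbb R$. With $K$ unrestricted, we write

- $\mathcal G(k^*)$ for the original family of Eq. (1);
- $\mathcal G_m(k^*)$ for the same family with arbitrary $f_k\in\mathcal E_m$;
- $\mathcal U_m$ for all finite sums $\sum_kD_k(x,y)\,\mathrm{Re}[f_k(x)\overline{f_k(y)}]$, where $f_k\in\mathcal E_m$ and each $D_k$ is any kernel with nonnegative values.

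Thus $\mathcal G(k^*)\subset\mathcal G_m(k^*)\subset\mathcal U_m$ for $m\ge2$. We work on the line. The negative results carry over to $\mathbb R^d$ by placing the inputs on a coordinate axis.

### 2.2 Arbitrary Envelopes

**Theorem 4.**

*(i) There is an infinitely differentiable kernel $k$ with $|k|\le1$ such that, for all $m\ge1$, $n\ge2$ and $g\in\mathcal U_m$,*

$$
\max_{i,j\in\{1,\dots,n\}}|g(i,j)-k(i,j)|\ \ge\ \frac13-7\sqrt{\frac{m\log n}{n}} .
$$

*(ii) There is an integrable envelope $k^*$ such that, for every continuous kernel $k$ with $|k|\le1$ and every compact interval $J\subset(0,\infty)$,*

$$
\inf_{g\in\mathcal G_2(k^*)}\ \sup_{x,y\in J}|g(x,y)-k(x,y)|\ \le\ \frac13 .
$$

*(iii) If the condition $k^*>0$ is dropped, there is a continuous integrable kernel $k^*$ for which the infimum in (ii) is always zero, even over $\mathcal G(k^*)$.*

*Proof.* Sketch: for (i), we find a linear inequality that every component satisfies and that a kernel with random signs violates. For (ii), we build any kernel plus a narrow ridge along the diagonal, which doubles its variance. Multiplying by $2/3$ balances the two errors. See Appendix A. ∎

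**Remarks.** Part (i) involves finitely many inputs, so it rules out density even for pointwise convergence. For a given $n$ the target may be cut off to have compact support, so the failure has nothing to do with harmonizability. Learning a separate positive envelope for each component does not help. An error below $1/4$ still requires $m=\Omega(n/\log n)$.

By (iii), the obstruction is the condition $k^*>0$. This is the very condition that Kom Samo and Roberts impose in order to apply Wiener's Tauberian theorem.

### 2.3 Standard Envelopes

The envelope in Th. 4(ii) is artificial. We now turn to those used in practice.

**Definition 5.** An envelope is *standard* if $k^*(x,y)=h(x-y)w(x)w(y)$, where $h$ is any continuous stationary kernel, and $w$ is constant, squared exponential, or Matérn of any smoothness $\nu>0$.

This includes every envelope in the experiments of Kom Samo and Roberts. Since $(x+y)^2=2x^2+2y^2-(x-y)^2$, it also includes the locally stationary envelopes $k_1(x-y)e^{-\alpha(x+y)^2}$, $\alpha\ge0$.

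Let the observations at inputs $1,\dots,n$ have law $\mathcal N(0,P)$, normalized so that $\operatorname{tr}P=n$. Any such $P$ is the Gram matrix of a smooth compactly supported kernel $\sum_{i,j}P_{ij}\chi(x-i)\chi(y-j)$, with $\chi$ a bump function. The best white noise model is $\mathcal N(0,I)$. We define the *gain* of a model $\mathcal N(0,Q)$ as twice its advantage over white noise in expected log-likelihood:

$$
G_P(Q)=n-\operatorname{tr}(Q^{-1}P)-\log\det Q .
$$

The gain is largest at $Q=P$, and $G_P(P)-G_P(Q)$ is twice the Kullback–Leibler divergence.

Let $\Gamma_m(P)$ be the supremum of $G_P(Q)$ over $Q=[g(i,j)]+\sigma^2I$, with $g\in\mathcal G_m(k^*)$ and $\sigma>0$. Define $\Gamma(P)$ likewise for $\mathcal G(k^*)$. These suprema are taken knowing $P$, so no training method can exceed them in expectation on a fresh draw.

**Theorem 6.** *Fix $\kappa\ge2$ and a standard envelope. Let $\lambda_1,\dots,\lambda_n\in[1/\kappa,\kappa]$ satisfy $\sum\lambda_i=n$ and $\sum|\lambda_i-1|\ge n/\kappa$. Let $P=U\operatorname{diag}(\lambda)U^T$ with $U$ uniform on $SO(n)$. Then $G_P(P)\ge n/(2\kappa^3)$, whereas for $n\ge n_0$ and $2\le m\le n$,*

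$$
c\sqrt{mn\log(2n/m)}\ \le\ \mathbb E\,\Gamma_m(P)\ \le\ C\sqrt{mn\log n},
$$

$$
c\sqrt{n\log n}\ \le\ \mathbb E\,\Gamma(P)\ \le\ C\sqrt{n\log n}.
$$

*The upper bounds also hold with probability at least $1-e^{-n}$. The positive constants $c,C,n_0$ depend only on $\kappa$ and $\nu$.*

*Proof.* Sketch: any mixture can be cut down to $N$ rank-one terms at a cost of $n^2/(N-n+1)$. Mixtures of $N$ terms gain $O(Nm\log n/n)$. Optimizing $N$ gives the upper bound. For the lower bound, we write white noise as a mixture of components and reweight them towards $P$. See Appendix B. ∎

The proof of the upper bound allows shifted Gaussian windows. It therefore also covers real harmonizable mixture kernels with Gaussian envelopes and at most $m$ frequencies per component.

Random covariances are, up to a factor of order $\sqrt{\log n}$, the hardest ones.

**Proposition 7.** *For every envelope, every $2\le m\le n$, and every $P$ with trace $n$ and eigenvalues in $[1/\kappa,\kappa]$,*

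$$
\Gamma_m(P)\ge\frac1{2\kappa^3}\sqrt{\frac mn}\;G_P(P).
$$

*Proof.* See Appendix C. ∎

## 3 Examples

**A counterexample on four points.** Take the inputs $\pm1,\pm2$ and put $s_x=\operatorname{sgn}x$. For complex $z$, write $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=0$. Each $f_k$ in Eq. (1) has the form $2\sigma\cos(ax)e^{ibx}$. Since $\sin^2b+\sin^22b\le25/16$,

$$
\Big|\sum_xs_x\operatorname{sgn}f_k(x)\Big|\le2(|\sin b|+|\sin2b|)<3.6 .
$$

By Lemma 8 in Appendix A, every generalized spectral kernel, with any envelope, satisfies

$$
\sum_{x,y}s_xs_y\,g(x,y)\le3.8\sum_xg(x,x).
$$

For $k(x,y)=\sin(\pi x/3)\sin(\pi y/3)$ the two sides are $12$ and $11.4$. Hence every $g\in\mathcal G(k^*)$ misses one of these sixteen values of $k$ by at least $1/52$.

**A signal in weak noise.** Let half of the $\lambda_i$ equal a fixed $\delta\le1/2$ and the others equal $2-\delta$. This is a signal in a random subspace, observed with noise of variance $\delta$. With a standard envelope the best expected gains are as follows. The first row is Lemma 10 applied to Toeplitz matrices.

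| Family, with any number of components | Gain over white noise |
|---|---|
| All stationary kernels | $O(\log n)$ |
| Generalized spectral kernels | $\Theta(\sqrt{n\log n})$ |
| $m$ frequencies per component, $2\le m\le n^{0.99}$ | $\Theta(\sqrt{mn\log n})$ |
| The true kernel | $\frac n2\log\frac1{\delta(2-\delta)}$ |

**Why Th. 6 restricts the envelope.** The matrix $Q=P+\kappa\mathbf 1\mathbf 1^T$ has nonnegative entries, so it is a limit of rescaled Gram matrices of the envelope built for Th. 4(ii). Since $Q\succeq P$ and $\det Q\le(1+\kappa^2n)\det P$, it loses at most $\log(1+\kappa^2n)$ in gain. A family can thus fail to be dense and still be nearly optimal in likelihood, so Th. 6 cannot be deduced from non-density.

## 4 Conclusion

Nonstationary generalized spectral kernels are not universal. Allowing any positive envelope and any fixed number of frequencies per component leaves a worst-case error of exactly $1/3$. With standard envelopes, the family captures a fraction $\sqrt{m/n}$ of the available log-likelihood of a generic covariance, up to a logarithmic factor.

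Our construction attaining $1/3$ uses free phases and avoids the origin. For the phase-free family of Eq. (1), we prove only that $1/3$ is a lower bound. The logarithmic factor in Th. 6 is undetermined when $m=n^{1-o(1)}$. Finally, the covariances in Th. 6 are irregular at the sampling scale, so the theorem is compatible with good fits to more structured targets.

# Appendix

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\dagger$ for the conjugate transpose.

## Appendix A: Proof of Th. 4

**Lemma 8.** *Let $s\in\{\pm1\}^n$, and let a complex function $f$ satisfy $|\sum_js_j\operatorname{sgn}f(x_j)|\le\eta n$. For any kernel $D$ with nonnegative values, $g(x,y)=D(x,y)\,\mathrm{Re}[f(x)\overline{f(y)}]$ satisfies*

$$
\sum_{i,j}s_is_j\,g(x_i,x_j)\le\frac{(1+\eta)n}2\sum_ig(x_i,x_i). \tag{2}
$$

*Proof.* Put $z_j=s_j\operatorname{sgn}f(x_j)$ and $M_{ij}=D(x_i,x_j)|f(x_i)||f(x_j)|$. The matrix $M$ is positive semi-definite, has nonnegative entries, and has trace $\sum_ig(x_i,x_i)$. Since $t\le(1+t)/2$ for $t\le1$, the left side of Eq. (2) is

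$$
\sum_{i,j}M_{ij}\,\mathrm{Re}(z_i\bar z_j)\le\tfrac12\operatorname{tr}\big[M(\mathbf 1\mathbf 1^T+zz^\dagger)\big].
$$

The top eigenvalue of $\mathbf 1\mathbf 1^T+zz^\dagger$ equals that of the $2\times2$ Gram matrix of $\mathbf 1$ and $z$, which is at most $n+\eta n$. ∎

**Part (i).** Put $\zeta_l=e^{i\omega_l}$. For $j\le n$, the number $\mathrm{Re}f(j)=\mathrm{Re}\sum_lc_l\zeta_l^j$ is a polynomial of degree at most $n+1$ in $4m$ real variables. By Th. 1, as $f$ ranges over $\mathcal E_m$, the vector $(\operatorname{sgn}\mathrm{Re}f(j))_{j\le n}$ takes at most $(22n(n+1))^{4m}\le n^{32m}$ values.

Let $s_1,s_2,\dots$ be independent uniform signs. By Hoeffding's inequality and a union bound, the statement

$$
\Big|\sum_{j\le n}s_j\operatorname{sgn}\mathrm{Re}f(j)\Big|\le9\sqrt{mn\log n}\qquad\text{for all }f\in\mathcal E_m
$$

fails with probability at most $2n^{-8m}$. These probabilities sum to less than $1$ over $n\ge2$ and $m\ge1$. We fix a sequence for which it never fails.

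For every complex $z$,

$$
\operatorname{sgn}z=\frac14\int_0^{2\pi}e^{i\theta}\operatorname{sgn}\mathrm{Re}(e^{-i\theta}z)\,d\theta .
$$

As $e^{-i\theta}f\in\mathcal E_m$, Lemma 8 applies to every $f\in\mathcal E_m$ with $\eta=15\sqrt{m\log n/n}$. Eq. (2) is linear in $g$, so it holds throughout $\mathcal U_m$.

Let $k(x,y)=\varphi(x)\varphi(y)$, where $\varphi$ is smooth, $|\varphi|\le1$ and $\varphi(j)=s_j$. If $g\in\mathcal U_m$ is within $\varepsilon$ of $k$ on the grid, Eq. (2) gives $1-\varepsilon\le(1+\eta)(1+\varepsilon)/2$. Hence

$$
\varepsilon\ge\frac{1-\eta}{3+\eta}\ge\frac13-\frac{4\eta}9\ge\frac13-7\sqrt{\frac{m\log n}n}.
$$

**Part (ii).** We place a dense sequence of kernels at widely separated scales, in the manner of the universal function of Birkhoff (1929).

Choose continuous nonnegative kernels $D_j$, supported in $[1/j,j]^2$ and bounded by $j$, such that every continuous nonnegative kernel on $(0,\infty)$ is a locally uniform limit of a subsequence. To obtain them, take a countable dense set, multiply its members by cutoffs $\chi(x)\chi(y)$, list each product infinitely often, and insert zeros as needed. With $\gamma_j=2^{j^2}$, set

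$$
k^*(x,y)=e^{-x^2-y^2}+\sum_{j\ge1}\gamma_j^{-3}D_j(x/\gamma_j,y/\gamma_j).
$$

The intervals $[\gamma_j/j,j\gamma_j]$ are disjoint, and the $j$th term has $L^1$ norm at most $j^3/\gamma_j$. So $k^*$ is an integrable envelope. On $[1/j,j]^2$,

$$
|\gamma_j^3k^*(\gamma_jx,\gamma_jy)-D_j(x,y)|\le\gamma_j^3e^{-2\gamma_j^2/j^2}\to0 .
$$

Let $\mathcal K$ be the closure of $\mathcal G_2(k^*)$ in $C(J^2)$. It is a convex cone, and it contains $D(x,y)f(x)f(y)$ for every continuous nonnegative kernel $D$ and every $f(x)=\cos(ax+\theta)$.

Given $k$ and $\delta>0$, put $v(x)=\sqrt{k(x,x)}$, $u=1/\max(|f|,\delta)$ and $e=uf$, so that $|e|\le1$. The kernel

$$
D(x,y)=u(x)u(y)\big[v(x)v(y)+e(x)e(y)k(x,y)\big]
$$

is nonnegative because $|k(x,y)|\le v(x)v(y)$. Thus $\mathcal K$ contains

$$
v(x)v(y)\,e(x)e(y)+e(x)^2e(y)^2\,k(x,y).
$$

Average this over $\theta$ uniform on $[0,2\pi]$ and an independent Cauchy variable $a$ of scale $\lambda$. For each $x$, we have $e(x)=\operatorname{sgn}f(x)=\pm1$ except with probability $O(\delta)$. Letting $\delta\to0$ and using the Fourier series of the square wave, we find that $\mathcal K$ contains $k(x,y)+\rho\,v(x)v(y)$, where

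$$
\rho=\frac8{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-j\lambda|x-y|}}{j^2}\in\big[0,e^{-\lambda|x-y|}\big].
$$

Let $g$ be $2/3$ times this kernel. Then

$$
g-k=\tfrac13(2\rho-1)k+\tfrac23\rho\,\big[v(x)v(y)-k\big].
$$

The first term is at most $1/3$ in absolute value. The bracket is continuous and vanishes on the diagonal, so the second term tends to $0$ uniformly on $J^2$ as $\lambda\to\infty$.

**Part (iii).** Repeat the construction of $k^*$ with $(D_j)$ dense among all continuous kernels. A single component with zero frequencies then approximates any target. ∎

## Appendix B: Proof of Th. 6

Constants $c,C$ depend only on $\kappa$ and $\nu$, and $n$ is large. Put $E=P-I$, so that $\operatorname{tr}E=0$, $\|E\|\le\kappa$ and $\mathbb EE=0$. Let

$$
\phi(a)=a-1-\log a\ \ge\ \frac{(a-1)^2}{2\max(1,a)} .
$$

By the Cauchy–Schwarz inequality, $G_P(P)=\sum\phi(\lambda_i)\ge n/(2\kappa^3)$. Also $G_P(P)\le n\log\kappa$.

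Let $A=Q^{-1}$ have eigenvalues $a_i$, and let $p_i\in[1/\kappa,\kappa]$ be the diagonal entries of $P$ in an orthonormal eigenbasis of $A$. Then

$$
G_P(Q)=\langle I-A,E\rangle-\sum_i\phi(a_i)=\sum_i\big[p_i(1-a_i)+\log a_i\big]. \tag{3}
$$

It follows that

$$
G_P(Q)\ge0\quad\Longrightarrow\quad\|A\|\le b:=4\kappa^2n^2,\qquad\|Q\|\le e^{2\kappa n}. \tag{4}
$$

For the first bound, use $G_P(Q)\le n+n\log\|A\|-\|A\|/\kappa\le2n\|A\|^{1/2}-\|A\|/\kappa$. For the second, note that each bracket in Eq. (3) is at most $\min(2\kappa,\ \kappa+\log a_i)$.

### The upper bound

The next lemma uses a determinant identity from volume sampling (Avron and Boutsidis, 2013; Dereziński et al., 2019). It plays the role that Maurey's sampling argument plays in entropy bounds for convex hulls.

**Lemma 9.** *Let $Q=\sum_jf_jf_j^T\succ0$ be a finite sum and let $N\ge n$. Some positive combination $\tilde Q\succ0$ of at most $N$ of its terms satisfies $G_P(\tilde Q)\ge G_P(Q)-n^2/(N-n+1)$.*

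*Proof.* Replace $Q$ by its best scalar multiple. Then $B=Q^{-1/2}PQ^{-1/2}$ has trace $n$. Put $u_j=Q^{-1/2}f_j$, and let $v=\sqrt n\,u_j/|u_j|$ with probability $|u_j|^2/n$. Then $\mathbb Evv^T=I$. Let $M=\sum_{i\le N}v_iv_i^T$, where the $v_i$ are independent copies of $v$.

By the Cauchy–Binet formula, the compression of $M$ to any fixed $d$-dimensional subspace has expected determinant $\binom Ndd!$. For a unit vector $e$, the number $e^T\operatorname{adj}(M)e$ is the determinant of the compression to $e^\perp$. Taking $d=n-1$ and $d=n$ gives

$$
\mathbb E\operatorname{tr}(B\operatorname{adj}M)=\frac n{N-n+1}\,\mathbb E\det M>0 .
$$

Since $\operatorname{adj}M\succeq0$, some outcome has $\det M>0$ and $\operatorname{tr}(BM^{-1})\le n/(N-n+1)$.

Take $\tilde Q=Q^{1/2}MQ^{1/2}/N$. Then $\operatorname{tr}(\tilde Q^{-1}P)\le n+n^2/(N-n+1)$. Moreover $\det\tilde Q\le\det Q$, because $M/N$ has trace $n$. ∎

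The following use of sign patterns to measure a parametric class is in the spirit of Goldberg and Jerrum (1995).

**Lemma 10.** *Let $Q(\theta)$, $\theta\in\mathbb R^q$, be a symmetric matrix whose entries are fixed polynomials of degree at most $\Delta$. For every $t>0$, with probability at least $1-e^{-nt}$,*

$$
\sup_{\theta:\,Q(\theta)\succ0}G_P(Q(\theta))\le C\Big(1+t+\frac{q\log(n\Delta)}n\Big).
$$

*Proof.* First fix one matrix $A=Q^{-1}$. The brackets in Eq. (3) with $a_i\ge\kappa^2$ are nonpositive, since $\log a\le(a-1)/\sqrt a$ for $a\ge1$. Let $B$ equal $I-A$ on the remaining eigenspaces and $0$ on these. Then

$$
G_P(Q)\le\langle B,E\rangle-\|B\|_F^2/(2\kappa^2).
$$

As a function of $U$, the quantity $\langle B,E\rangle$ has mean zero and is $2\kappa\|B\|_F$-Lipschitz. Th. 2 and the inequality $(x+y)^2\ge4xy$ give

$$
\mathbb P\big(G_P(Q)>\tau\big)\le e^{-c_0n\tau/(2\kappa^4)}\qquad(\tau>0). \tag{5}
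$$

By Eq. (4), we need only consider those $\theta$ with $Q(\theta)\succ0$ and $\|Q(\theta)^{-1}\|\le b$. Classify them by the signs of the polynomials

$$
\operatorname{adj}(Q(\theta))_{ij}-y\det Q(\theta),\qquad i,j\le n,\quad y\in n^{-2}\mathbb Z,\quad|y|\le b+1 .
$$

By Th. 1 there are at most $\exp(Cq\log(n\Delta))$ classes. Within a class, any two inverses differ by at most $n^{-2}$ in each entry, and so by at most $1/n$ in Frobenius norm.

In each class choose a representative that minimizes $\sum_i\phi(a_i)$ to within $1$. This choice does not depend on $P$. By Eq. (3) and $\|E\|_F\le\kappa\sqrt n$, the gain of any member exceeds that of its representative by at most $1+\kappa$. A union bound in Eq. (5) over the representatives completes the proof. ∎

Call a vector $(w(\gamma j)\,\mathrm{Re}f(j))_{j\le n}$, with $\gamma>0$ and $f\in\mathcal E_m$, an *atom*.

**Lemma 11.** *There are polynomials $V_j(t,\gamma)$ of degree at most $Cn^2$ such that every atom is matched, with relative error at most $e^{-n^2}$ in each coordinate, by a vector*

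$$
\Big(V_j(t,\gamma)\,\mathrm{Re}\sum_{l\le m}c_l\zeta_l^{\,j}\Big)_{j\le n},\qquad t,\gamma\in\mathbb R,\quad c_l,\zeta_l\in\mathbb C. \tag{6}
$$

*Proof.* Any factor $\alpha\beta^j$ can be absorbed into the $c_l$ and $\zeta_l$. For a constant or Gaussian window, shifted or not, $V_j=t^{j^2}$ is therefore exact.

For a Matérn window, up to scaling of the argument and the value (Watson, 1944, §7.3),

$$
w(z)=e^{-z}S(z),\qquad S(z)=\int_0^\infty e^{-y}y^{\nu-1/2}(y+2z)^{\nu-1/2}dy .
$$

The standard expansions of the Bessel function give $S(z)=S(0)(1+O(z^{\min(\nu,1)}))$ at zero, and $S(z)=cz^{\nu-1/2}(1+O(1/z))$ at infinity. So $V_j=1$ serves for $\gamma\le2^{-Cn^2}$, and $V_j=j^{\nu-1/2}$ serves for $\gamma\ge2^{Cn^2}$.

Cover the remaining range by $O(n^2)$ intervals $|\gamma-\gamma_0|\le\gamma_0/3$. On the complex disc of twice that radius, $S(\gamma j)$ is analytic in $\gamma$, and $|y+2\gamma j|/(y+2\gamma_0j)\in[1/3,5/3]$. Hence $|S(\gamma j)|\le CS(\gamma_0j)$ on the disc, and $S(\gamma j)\ge cS(\gamma_0j)$ on the interval. By Cauchy's estimate, a Taylor polynomial of degree $O(n^2)$ has the required relative accuracy on the interval.

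Finally, number the pieces and combine them into one polynomial by Lagrange interpolation in $t$. ∎

We now prove the upper bound. By Bochner's theorem, the factor $h(\gamma(x-y))$ amounts to averaging over modulations $f\mapsto e^{i\omega x}f$, which preserve $\mathcal E_m$. Also

$$
\mathrm{Re}[f(x)\overline{f(y)}]=\mathrm{Re}f(x)\,\mathrm{Re}f(y)+\mathrm{Re}(if(x))\,\mathrm{Re}(if(y)).
$$

Every Gram matrix of $\mathcal G_m(k^*)$ is therefore a limit of finite sums of outer products of atoms. So is $I$, on letting $\gamma\to0$ and using a Fourier basis. By continuity of $G_P$, it suffices to treat such finite sums $Q\succ0$ with $G_P(Q)\ge0$.

Replace each atom using Lemma 11. By Eq. (4), the resulting matrix $Q'$ satisfies

$$
\|Q'-Q\|\,\|Q^{-1}\|\le3e^{-n^2}\,b\operatorname{tr}Q\le e^{-n^2/2}.
$$

Since $\operatorname{tr}(Q^{-1}P)\le bn$, the gain changes by at most $1$.

Next apply Lemma 9. The vectors in Eq. (6) are closed under scaling, so the result belongs to a fixed polynomial family with $q=N(4m+2)$ and $\Delta\le Cn^2$. By Lemma 10, with probability at least $1-e^{-nt}$,

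$$
\Gamma_m(P)\le\frac{n^2}{N-n+1}+C\Big(1+t+\frac{Nm\log n}n\Big).
$$

If $m\log n\le n$, the choice $N=n+\lceil n^{3/2}/\sqrt{m\log n}\,\rceil$ gives $\Gamma_m(P)\le C(t+\sqrt{mn\log n})$. Otherwise the same bound follows from $\Gamma_m(P)\le n\log\kappa$. Taking $t=1$, or integrating over $t$, gives both forms of the claim. Finally, $\Gamma\le\Gamma_2$.

### The lower bound

Let $\mathcal C$ be the closure of the set of admissible matrices $Q$ for the family in question. It is a convex cone. Letting $\gamma\to0$ shows that it contains $\mathrm{Re}(ff^\dagger)$ for each permitted $f$, viewed as a vector in $\mathbb C^n$.

**Step 1: reduction to a Gaussian matrix.** Let $\mathcal Z=\{Z:I+Z\in\mathcal C,\ I+Z\succeq I/2\}$, a convex set containing $0$. For $Z\in\mathcal Z$ and $A=(I+Z)^{-1}$ we have $I-A=Z-Z^2A$. For $z\ge-1/2$ we have $\phi(1/(1+z))\le z^2/(1+z)\le2z^2$. Eq. (3) then shows that the best gain is at least $\Xi(E)$, where

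$$
\Xi(T)=\sup_{Z\in\mathcal Z}\big\{\langle Z,T\rangle-4\kappa\|Z\|_F^2\big\}.
$$

The function $\Xi$ is convex, and $0\le\Xi(T)\le\|T\|_F^2$.

The sum of the $j$ largest eigenvalues of $E$ is concave in $j$, vanishes at $j=0$ and $j=n$, and has maximum $\frac12\sum|\lambda_i-1|\ge n/(2\kappa)$. It is therefore at least $\min(j,n-j)/(2\kappa)$. So the spectrum of $E$ majorizes that of every traceless symmetric $T$ with $\|T\|\le1/(2\kappa)$.

A majorized vector is a convex combination of permutations of the majorizing one. Each such $T$ is thus a convex combination of rotations of $\operatorname{diag}(\lambda)-I$. Convexity gives $\mathbb E\,\Xi(UTU^T)\le\mathbb E\,\Xi(E)$.

Let $W$ be a standard Gaussian vector in the space of traceless symmetric matrices. Its law is rotation invariant. A union bound over a $1/4$-net of the sphere, of size $9^n$, gives $\mathbb P(\|W\|>6\sqrt n)\le e^{-n}$. On that event we use $\Xi(T)\le\|T\|_F^2$ and the Cauchy–Schwarz inequality. We obtain

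$$
\mathbb E\,\Xi(E)\ge\mathbb E\,\Xi\Big(\frac W{12\kappa\sqrt n}\Big)-1 . \tag{7}
$$

**Step 2: the mixture.** Put

$$
r=\min(\lfloor m/2\rfloor,\lfloor n/15\rfloor),\qquad R=\lfloor n/(5r)\rfloor\ge3,\qquad L=rR\in[n/10,n/5].
$$

Let $e_a=n^{-1/2}(e^{2\pi iaj/n})_{j\le n}$ and $F=[e_1,\dots,e_{2L}]$. Since $2L<n/2$, the columns of $F$ and $\bar F$ together are orthonormal. Hence $\iota(H)=\sqrt2\,\mathrm{Re}(FHF^\dagger)$ is a Frobenius isometry on real symmetric $2L\times2L$ matrices, and it preserves tracelessness.

Split the first $L$ coordinates of $\mathbb R^{2L}$ into $r$ groups of size $R$. Form a random unit vector $u$ by placing $\pm r^{-1/2}$ at one uniform position in each group, with all positions and uniform signs independent. Form $v$ independently in the same way on the last $L$ coordinates. Set

$$
\ell=\frac{\log R}{64},\qquad\beta=\sqrt{r\ell},\qquad Y_{uv}=\frac{\iota(uv^T+vu^T)}{\sqrt2},
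$$

$$
H=L\;\mathbb E_{u,v}\Big[(u+v)(u+v)^T\,e^{\beta\langle W,Y_{uv}\rangle-\beta^2/2}\Big],\qquad Z=\tfrac12\iota(H-I).
$$

Each $F(u+v)$ has $2r\le m$ frequencies, so $\iota(H)\in\mathcal C$. The matrix $I-\frac12\iota(I)$ is a positive combination of the $\mathrm{Re}(e_ae_a^\dagger)$, and its eigenvalues exceed $1/2$. Hence $Z\in\mathcal Z$.

The matrix $Y_{uv}$ is traceless with unit Frobenius norm, so the exponential weight shifts the mean of $W$ to $\beta Y_{uv}$. Therefore

$$
\mathbb E\langle Z,W\rangle=L\beta/\sqrt2 . \tag{8}
$$

**Step 3: the second moment.** We have $\mathbb EH=I$. Let $(u',v')$ be an independent copy of $(u,v)$, and put $z=\sqrt r\,u^Tu'$ and $z'=\sqrt r\,v^Tv'$. Since $\langle Y_{uv},Y_{u'v'}\rangle=zz'/r$,

$$
\mathbb E\|H-\mathbb EH\|_F^2=rR^2\;\mathbb E\big[(z+z')^2(e^{\ell zz'}-1)\big]. \tag{9}
$$

The variables $z,z'$ are independent copies of $r^{-1/2}\sum_{i\le r}\xi_i$. Here the $\xi_i$ are independent, equal $\pm1$ with probability $1/(2R)$ each, and are otherwise $0$. In particular $\mathbb Ez^2=1/R$.

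We claim that

$$
\mathbb Ee^{t\xi_1}=1+(\cosh t-1)/R\le e^{t^2/\log R}.
$$

For $|t|\ge\log R$, use $\mathbb Ee^{t\xi_1}\le e^{|t|}$. For $|t|\le\log R$, monotonicity of $(\cosh t-1)/t^2$ in $|t|$ gives $(\cosh t-1)/R\le t^2/\log^2R$, which suffices.

The same bound holds for $\mathbb Ee^{tz}$. Averaging it over $t\sim\mathcal N(0,\frac14\log R)$ gives $\mathbb ER^{z^2/8}\le\sqrt2$. For $j\in\{2,4\}$, Hölder's inequality now gives

$$
\mathbb E\big[z^je^{\ell z^2/2}\big]\le(\mathbb Ez^2)^{7/8}\Big(\mathbb E\big[|z|^{8j-14}R^{z^2/16}\big]\Big)^{1/8}\le CR^{-7/8}.
$$

In Eq. (9), use $e^x-1\le x+\frac12x^2e^{|x|}$, the inequality $|zz'|\le(z^2+z'^2)/2$, and the symmetry of $z$. This yields

$$
\mathbb E\|H-I\|_F^2\le rR^2\big(2\ell R^{-2}+C\ell^2R^{-7/4}\big)\le Cr\sqrt{R\log R}\le C\sqrt{nr\log R}. \tag{10}
$$

For $0<t\le1$ we have $tZ\in\mathcal Z$. Eqs. (7), (8) and (10) give

$$
\mathbb E\,\Xi(E)\ge(ct-Ct^2)\sqrt{nr\log R}-1 .
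$$

Take $t$ to be a small constant. Since $r\ge m/30$ and $R\ge\max(3,n/(5m))$, this proves the lower bound for $\Gamma_m$.

**Step 4: the original family.** Take $r=1$, so that $R=L$, and omit the random signs in $u$ and $v$. Then $F(u+v)=e_a+e_{a'}$ has the form required by Eq. (1), as does each $e_a$. Thus $Z\in\mathcal Z$ for this family, and Eqs. (8) and (9) are unchanged.

Now $\|\mathbb EH-I\|_F^2=2$. The right side of Eq. (9) equals $4(e^\ell-1)\le4R^{1/64}$. So the final bound in Eq. (10) still holds, and $\mathbb E\,\Gamma(P)\ge c\sqrt{n\log n}$. ∎

## Appendix C: Proof of Prop. 7

We use a block form of diagonal dominance; for the scalar form see Boman et al. (2005). Let $H$ be the matrix $(P-I)/\kappa$ written in the Fourier basis $(e_a)$, so that $\|H\|\le1$. Split the indices into $r\le4n/m$ blocks of size at most $m/2$.

For blocks $S,T$, put $X_{ST}=(H_{ST}H_{ST}^\dagger)^{1/2}$. We have $\sum_TX_{ST}^2=(H^2)_{SS}\preceq I$. The inequality $X\preceq\frac12(\sqrt rX^2+I/\sqrt r)$ then gives $\sum_TX_{ST}\preceq\sqrt r\,I$. Now write

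$$
\sqrt r\,I+H=\sum_{S<T}\begin{pmatrix}X_{ST}&H_{ST}\\H_{TS}&X_{TS}\end{pmatrix}+\bigoplus_S\Big(\sqrt r\,I+H_{SS}-\sum_{T\ne S}X_{ST}\Big),
$$

where each term of the first sum is padded with zeros. These terms are positive semi-definite, by the singular value decomposition of $H_{ST}$. The remaining blocks dominate $X_{SS}+H_{SS}\succeq0$.

Every term involves at most $m$ frequencies. Returning to the original basis and taking real parts, we see that $Q=I+\theta(P-I)$, with $\theta=1/(\kappa\sqrt r)$, is a sum of matrices $\mathrm{Re}(ff^\dagger)$ with $f\in\mathcal E_m$. It is therefore a limit of admissible matrices as $\gamma\to0$.

Differentiating the gain in $\theta$ gives

$$
G_P(Q)=\sum_i\int_0^\theta\frac{(\lambda_i-1)^2(1-t)}{\big(1+t(\lambda_i-1)\big)^2}\,dt ,
$$

and $\theta=1$ gives $G_P(P)$. Each denominator varies by a factor of at most $\kappa^2$ on $[0,1]$. Hence

$$
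G_P(Q)\ge\kappa^{-2}(2\theta-\theta^2)\,G_P(P)\ge\frac1{2\kappa^3}\sqrt{\frac mn}\;G_P(P).\qquad∎
$$
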